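\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}{\widetilde{\nabla}}
\newcommand{\Be}{\mathrm{Beta}(1,\theta)}

\title[A convergence dichotomy for SCGD]{A convergence dichotomy for stochastic compositional gradient descent with i.i.d.\ inner steps: Gradient structure and universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stochastic compositional gradient descent couples a slow gradient step to a fast moving average. We let the slow step vanish while the steps of the moving average are i.i.d.\ with a fixed law $\nu\neq\delta_0$ on $[0,1]$. The usual constant step is a special case. For smooth bounded problems with independent inner and outer samples there are exactly two possibilities.

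If $\nu$ is $\Be$, the averaged equation is exactly a gradient flow. Its potential is the mean of the objective under a Dirichlet process, and it differs from the objective by $\mathcal O(1/(1+\theta))$. For this potential the algorithm has the rates of stochastic gradient descent, with no error floor. On a bounded domain it converges almost surely whenever the objective is convex under every reweighting of the data.

If $\nu$ is any other law, every smooth vector field on a ball is the averaged field of a strongly convex log-sum-exp problem with two data points, whose objective is arbitrarily close to $|x|^2/2$. There is also a strongly convex problem in the plane on which the iterates almost surely fail to converge. The examples depend on $\nu$, but a single nonconvergent example serves all constant steps in a given compact subset of $(0,1)$.
\end{abstract}

\maketitle

\section{Introduction}

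This paper concerns the long-time behaviour of the \emph{stochastic compositional gradient descent} (SCGD) algorithm of Wang, Fang and Liu \cite{WFL},
\begin{equation}\label{alg}
\left\{\begin{array}{ll}
y_{k+1}=(1-\beta_k)y_k+\beta_k\, g_{w_k}(x_k), & y_0\in\Y\subset\R^m,\\[2pt]
x_{k+1}=x_k-\eta_k\,\tn g_{w_k}(x_k)\nabla f_{v_k}(y_{k+1}), & x_0\in\X\subset\R^n.
\end{array}\right.
\end{equation}
Its purpose is to minimize $F=f\circ g$, where $f=\E f_v$ and $g=\E g_w$. The $n\times m$ matrix $\tn g_w$ is the transposed Jacobian of $g_w$. The sequences $(w_k)$, $(v_k)$ and $(\beta_k)$ are i.i.d.\ and independent of each other. The samples $w_k$ have law $\mathcal D$. The \emph{inner steps} $\beta_k$ have a law $\nu$ on $[0,1]$ with mean $\eps>0$. The usual choice is the constant step $\nu=\delta_\eps$.

By a \emph{problem} we mean data satisfying the following conditions for some $K\ge1$.
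\begin{itemize}
\item[(H1)] The sets $\X$ and $\Y$ are closed and convex with nonempty interior, and $|y|\le K$ on $\Y$. The maps $g_w:\X\to\Y$ and $f_v:\Y\to\R$ are measurable in their indices and have $\mathbf C^{(4)}$ norms at most $K$.
\item[(H2)] We have $x-\eta\tn g_w(x)\nabla f_v(y)\in\X$ for all $x\in\X$, $y\in\Y$, all $w,v$, and $0\le\eta\le1/K$.
\end{itemize}
Condition (H2) is empty when $\X=\R^n$. The slow steps are deterministic and always satisfy $0<\eta_k\le1/K$ and $0\le\eta_k-\eta_{k+1}=\mathcal O(\eta_k^2)$.

For a probability measure $Q$ on the sample space put
\[
F_Q(x)=f\Big(\int g_w(x)\,Q(dw)\Big),
\]
so that $F=F_{\mathcal D}$. We call a problem \emph{convex} if every $F_Q$ is convex. We call it \emph{strongly convex} if, for some $\mu>0$, every $F_Q$ is $\mu$-strongly convex. The main example is the \emph{log-sum-exp problem}
\begin{equation}\label{lse}
F(x)=R(x)+\sum_{i=1}^q\log\E e^{\ell_{i,w}(x)},
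\end{equation}
with $g_w=(R,e^{\ell_{1,w}},\dots,e^{\ell_{q,w}})$ and $f(y)=[y]_0+\sum_{i=1}^q\log[y]_i$. It is strongly convex if the losses $\ell_{i,w}$ are convex and $R$ is strongly convex.

\subsection{Fast--slow dynamics and the averaged equation.}

Hu and Li \cite{HL} studied a diffusion model of \eqref{alg} in the limit where $\eps$ is fixed and $\eta\to0$. They proved that the slow motion follows an averaged differential equation, and that this equation is within $\mathcal O(\sqrt\eps)$ of the gradient flow of $F$. The latter error does not vanish with $\eta$. Whether SCGD can be regarded as a gradient method therefore depends on a further question: what kind of dynamical system is the averaged equation itself?

We answer this question for the algorithm \eqref{alg}. Freeze $x$ and number the samples backwards in time, so that the newest has index $0$. The stationary value of the fast motion is then
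\begin{equation}\label{weights}
Y(x)=\sum_{j\ge0}h_j\,g_{w_j}(x),\qquad h_j=\beta_j\tau_j,\qquad \tau_j=\prod_{i<j}(1-\beta_i).
\end{equation}
Since $\E\tau_j=(1-\eps)^j$, the weights $h_j$ almost surely sum to $1$. The slow motion follows the solution of
\begin{equation}\label{avg}
\dot X(t)=-G(X(t)),\qquad G(x)=\E\big[\tn g_{w_0}(x)\nabla f(Y(x))\big]
\end{equation}
(see Proposition \ref{prop:avg}). We call $-G$ the \emph{averaged field}.

\subsection{A dichotomy via stick-breaking.}

Let $D=\sum_jh_j\delta_{w_j}$. The natural candidate for a potential of \eqref{avg} is $\E F_D(x)=\E f(Y(x))$. Its gradient is
\begin{equation}\label{truegrad}
\E\Big[\sum_{j\ge0}h_j\,\tn g_{w_j}(x)\nabla f(Y(x))\Big].
\end{equation}
This expression differentiates every sample in the moving average, whereas \eqref{avg} differentiates only the newest.

For $\theta>0$ let $\Be$ be the law with density $\theta(1-t)^{\theta-1}$ on $(0,1)$, and set $\mathrm{Beta}(1,0)=\delta_1$. Its mean is $\eps=1/(1+\theta)$, so there is exactly one such law for each $\eps\in(0,1]$. Our main result (Theorem \ref{thm:dich}) is the following alternative.

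\emph{If $\nu=\Be$, then for every problem}
\begin{equation}\label{intrograd}
G=\nabla F_\theta,\qquad\text{where } F_\theta:=\E F_D=F+\mathcal O(\eps).
\end{equation}
In this case $D$ is a Dirichlet process, and $F_\theta$ is convex whenever the problem is.

\emph{If $\nu$ is any other law, then every smooth vector field on the unit ball is the averaged field of a strongly convex log-sum-exp problem.} The problem has two data points, and its objective can be taken arbitrarily close to $|x|^2/2$ on that ball. In particular, for every constant step $\eps\in(0,1)$, the averaged equation of a strongly convex problem can have limit cycles or strange attractors.

The probabilistic fact behind \eqref{intrograd} is classical: for $\Be$ steps, $h_0$ is a size-biased pick from the weights. It goes back to McCloskey \cite{McC}; see Pitman \cite{Pit} and, for the Dirichlet process, \cite{Fer,Set}. The corresponding fast chain was studied by Feigin and Tweedie \cite{FT}. Our Lemma \ref{lem:char} is a variant of the characterizations of $\Be$ in \cite{McC,Pit,Last}. What appears to be new is that this property decides the dynamics of SCGD, and that any failure of it allows arbitrary dynamics on convex problems. Smale's theorem on competing species \cite{Sma} is the model for statements of the second kind.

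\subsection{Connection with the convergence theory of SCGD.}

Moving averages with a fixed parameter are used for objectives like \eqref{lse} in mutual information estimation \cite{MINE}, tilted risk minimization \cite{TERM} and contrastive learning \cite{Yuan}. The convergence guarantees for SCGD and its relatives \cite{WFL,GRW,CSY,Yuan} contain a residual that depends on the inner step, so they send this step to zero with the target accuracy. Recent work estimates or expands the bias of nonlinear two-time-scale algorithms for small constant steps \cite{LBG,MS}, and determines its effect on rates for decreasing steps \cite{SA}. Our results need no smallness of $\eps$.

The dichotomy carries over to the iterates (Theorem \ref{thm:as}). Suppose that
\begin{equation}\label{RM}
\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty,
\end{equation}
as for $\eta_k=\eta_0(k+1)^{-\alpha}$ with $1/2<\alpha\le1$. \emph{Then $x_k$ converges almost surely on every strongly convex problem if and only if $\nu$ is $\Be$ for some $\theta\ge0$.} For any other law there is a strongly convex problem in the plane on which convergence has probability zero, from every initial point. The problem depends on $\nu$, but one problem serves all constant steps in a given compact subset of $(0,1)$.

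For $\Be$ steps and suitable slow steps we also prove (Theorem \ref{thm:rate})
\[
\frac1k\sum_{j<k}\E|\nabla F_\theta(x_j)|^2\le C\Big(\frac1{\sqrt k}+\frac1{\eps k}\Big)
\]
for every problem, and
\[
\E F_\theta(x_k)-\min F_\theta\le\frac C{\mu^2}\Big(\frac1k+\frac1{\eps^2k^2}\Big)
\]
for $\mu$-strongly convex problems with $\mu\le1$. The constant $C$ does not depend on $\theta$. The leading terms are those of stochastic gradient descent, and no error floor remains. These bounds concern $F_\theta$: random steps do not remove the $\mathcal O(\eps)$ difference between $F_\theta$ and $F$.

Several related ideas occur elsewhere. A fixed averaging parameter can lead Adam to a wrong point on a convex problem \cite{RKK}, and the averaged field of Adam is studied in \cite{DJ}. Whether the field of an algorithm is a gradient is asked for federated averaging in \cite{CR}. Exponentially distributed outer steps give a different exact identity in \cite{ZC}. Dirichlet-averaged objectives are proposed as robust criteria in \cite{BH}.

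\medskip
\noindent\textbf{Organization.} Section \ref{sec:avg} constructs the corrector and justifies \eqref{avg}. Section \ref{sec:dich} proves the dichotomy. Section \ref{sec:long} proves the convergence criterion and the rates. Section \ref{sec:rem} discusses variants and limitations. The appendix proves two classical lemmas in the form that we need.

\medskip
\noindent\textbf{Notational Conventions.} We write $|\cdot|$ for Euclidean norms of vectors and tensors, $[x]_i$ for coordinates, and $e_i$ for basis vectors. The norm $\|\cdot\|_i$ is the sum of the supremum norms of the derivatives of orders $0,\dots,i$. The $\sigma$-field $\mathcal F_k$ is generated by $(w_j,v_j,\beta_j)_{j<k}$, and $\E_k$, $\PP_k$ are conditional on it. Constants $C$ may change from line to line. Unless stated otherwise they depend only on $K,n,m$, and in particular not on $\nu$.

\section{The approximation of $x_k$ by $X(t)$: Averaging principle.}\label{sec:avg}

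In this section $\nu$ is arbitrary. We use the corrector method, as in \cite{BMP,HL}. Put
\[
d_k=\tn g_{w_k}(x_k)\nabla f_{v_k}(y_{k+1}),\qquad
b(x,y)=\E\big[\tn g_w(x)\nabla f\big((1-\beta)y+\beta g_w(x)\big)\big].
\]
Then $\E_kd_k=b(x_k,y_k)$ and $G(x)=\E\,b(x,Y(x))$. The frozen fast motion has transition operator
\[
P\varphi(x,y)=\E\,\varphi\big(x,(1-\beta)y+\beta g_w(x)\big).
\]
Averaging (H2) and using the convexity of $\X$ gives
\begin{equation}\label{inv}
x-\eta G(x)\in\X\qquad\text{for }x\in\X,\ 0\le\eta\le1/K.
\end{equation}

The first lemma solves the Poisson equation, with explicit dependence on $\eps$.

\begin{lemma}\label{lem:poisson}
We have $\|b\|_3+\|G\|_3\le C$. The series $u=\sum_{k\ge0}(P^kb-G)$ solves $u-Pu=b-G$, and
\[
\|u\|_2\le\frac C\eps,\qquad |b(x,y)-G(x)|+\eps|u(x,y)|\le C\,\E|y-Y(x)|.
\]
\end{lemma}

\begin{proof}
The first bound follows from (H1), since $Y$ is a convex combination of the maps $g_{w_j}$.

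Fix $k$ and write $Y=\sum_{j<k}h_jg_{w_j}+\tau_kY'$. Here $Y'$ is the copy of $Y$ built from the indices $j\ge k$, so it is independent of $\tau_k$. Reversing the order of $k$ i.i.d.\ steps shows that the frozen chain started at $y$ has, at time $k$, the law of $Y+\tau_k(y-Y')$. Hence
\[
P^kb(x,y)-G(x)=\E\Big[\tau_k\int_0^1\partial_yb\big(x,Y+a\tau_k(y-Y')\big)(y-Y')\,da\Big],
\]
where $Y$ and $Y'$ are evaluated at $x$, and the second argument of $\partial_yb$ lies in $\Y$. As a function of $(x,y)$, the integral has $\mathbf C^{(2)}$ norm at most $C$ and modulus at most $C|y-Y'(x)|$. Since $\E\tau_k=(1-\eps)^k$, summation over $k$ gives the bounds on $u$. The term $k=0$ is $b-G$. The equation follows by telescoping.
\end{proof}

The next lemma separates the averaged drift from the noise. In it, implied constants may depend on $\eps$ and on the constant in $\eta_k-\eta_{k+1}=\mathcal O(\eta_k^2)$.

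\begin{lemma}\label{lem:dec}
Let $u_k=u(x_k,y_k)$ and $\xi_k=d_k-b(x_k,y_k)+u(x_k,y_{k+1})-Pu(x_k,y_k)$. The $\xi_k$ are uniformly bounded, $\E_k\xi_k=0$, and
\begin{equation}\label{dec}
\eta_k\big(d_k-G(x_k)\big)=\eta_k\xi_k+\eta_ku_k-\eta_{k+1}u_{k+1}+\mathcal O(\eta_k^2).
\end{equation}
Under \eqref{RM}, the series $\sum_k\eta_k\langle\psi(x_k),d_k-G(x_k)\rangle$ converges almost surely for each bounded Lipschitz map $\psi:\X\to\R^n$.
\end{lemma}

\begin{proof}
The Poisson equation gives $d_k-G(x_k)=\xi_k+u_k-u(x_k,y_{k+1})$. Also $u(x_k,y_{k+1})=u_{k+1}+\mathcal O(\eta_k)$. This proves \eqref{dec}.

Take the inner product of \eqref{dec} with $\psi(x_k)$. In the term containing $u_{k+1}$, replace $\psi(x_k)$ by $\psi(x_{k+1})$, at a cost $\mathcal O(\eta_k^2)$. The partial sums then consist of an $L^2$-bounded martingale, a convergent telescoping sum and an absolutely convergent series.
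\end{proof}

\begin{proposition}\label{prop:avg}
Let $\eta_k=\eta$, and let $X$ solve \eqref{avg} with $X(0)=x_0$. For every $T>0$ there is a constant $C'=C'(T,\eps,K,n,m)$ such that
\[
\E\max_{k\eta\le T}|x_k-X(k\eta)|^2\le C'\eta .
\]
\end{proposition}

\begin{proof}
By \eqref{inv} the Euler scheme for \eqref{avg} stays in $\X$, and so does its limit $X$. Summing \eqref{dec} gives, for $k\eta\le T$,
\[
x_k=x_0-\eta\sum_{j<k}G(x_j)-\eta\sum_{j<k}\xi_j+\mathcal O(\eta).
\]
The points $X(k\eta)$ satisfy the same relation without the martingale. By Doob's inequality the maximum of the martingale has second moment $\mathcal O(\eta)$. Gronwall's inequality completes the proof.
\end{proof}

\section{Gradient structure and universality.}\label{sec:dich}

We first show that a biased coin distinguishes $\Be$ from every other law. Let the $w_j\in\{0,1\}$ be Bernoulli variables with mean $p\in(0,1)$. For $s\in\R$ define
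\begin{equation}\label{MN}
M(s)=\E\,\frac{e^{sw_0}}{\sum_jh_je^{sw_j}},\qquad N(s)=\E\,\frac{w_0\,e^{sw_0}}{\sum_jh_je^{sw_j}} .
\end{equation}
These functions are smooth. On compact sets, each of their derivatives is bounded uniformly in $\nu$. The number $M(s)$ is the mean weight that SCGD gives to the newest sample in a log-sum-exp problem, and $M(0)=1$.

\begin{lemma}\label{lem:char}
If $M$ is constant for every $p\in(0,1)$, then $\nu=\Be$ with $\theta=1/\eps-1$.
\end{lemma}

\begin{proof}
Put $S=\sum_jh_jw_j\in[0,1]$ and $z=e^s-1$. For $|z|<1$,
\begin{equation}\label{series}
M(s)-1=z\,\E\,\frac{w_0-S}{1+zS}=\sum_{k\ge0}(-1)^kz^{k+1}\,\E\big[(w_0-S)S^k\big].
\end{equation}
So the hypothesis gives $\E[w_0S^k]=\E S^{k+1}$ for all $k$ and $p$. Expand the powers of $S$. A monomial in the $w_j$ involving at least two distinct indices has mean at most $p^2$, and the coefficients sum to $1$. Dividing by $p$ and letting $p\to0$, we obtain
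\begin{equation}\label{sb}
\E h_0^k=\E\sum_{j\ge0}h_j^{k+1},\qquad k\ge0 .
\end{equation}
Write $a_k=\E\beta^k$. By independence the right side of \eqref{sb} is a geometric series, and we get
\begin{equation}\label{rec}
a_{k+1}=a_k\big(1-\E(1-\beta)^{k+1}\big).
\end{equation}

If $\eps=1$, then $\nu=\delta_1$. Otherwise $0<a_k<1$ for $k\ge1$. After a binomial expansion, \eqref{rec} expresses $(1+(-1)^{k+1}a_k)a_{k+1}$ through $a_1,\dots,a_k$. Thus $a_1=\eps$ determines all the moments. The law $\Be$ with mean $\eps$ satisfies \eqref{rec}, because for this law
\[
\frac{a_{k+1}}{a_k}=\frac{k+1}{k+1+\theta},\qquad \E(1-\beta)^{k+1}=\frac\theta{k+1+\theta}.
\]
A law on $[0,1]$ is determined by its moments, so $\nu=\Be$.
\end{proof}

We now describe the problems used for universality. Let $\X=\{|x|\le2\}$, and let $w$ be the coin above. Given $\Lambda\in\R$ and smooth functions $R$ and $s_i^\pm$ on $\X$, consider \eqref{lse} with the $2n$ losses
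\begin{equation}\label{losses}
\ell^\pm_{i,w}(x)=\pm\Lambda[x]_i+w\,s_i^\pm(x),\qquad i=1,\dots,n .
\end{equation}
Take for $\Y$ a compact box that contains the ranges of the $g_w$ and on which the arguments of the logarithms are positive. Then (H1) holds for large $K$.

To obtain (H2), fix a smooth convex function $\chi$ that vanishes on $(-\infty,1]$ and has $\chi'>0$ on $(1,\infty)$. \emph{Adding a wall} means replacing $R$ by $R+L\chi(|x|^2)$ for some $L>0$, and enlarging the side of $\Y$ that contains the range of $R$. This changes nothing on the unit ball and adds a radial field to $G$ outside it.

\begin{lemma}\label{lem:gadget}
Let $\Psi$ be a primitive of $N$. For the losses \eqref{losses},
\begin{align}
F&=R+\sum_{i,\pm}\log\big(1-p+pe^{s_i^\pm}\big),\label{gadF}\\
G&=\nabla\Big(R+\sum_{i,\pm}\Psi(s_i^\pm)\Big)+\Lambda\sum_i\big(M(s_i^+)-M(s_i^-)\big)e_i.\label{gadG}
\end{align}
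If $R$ is strongly convex and the $s_i^\pm$ are convex, then adding a wall with $L$ large gives a strongly convex problem. Condition (H2) then remains true if a vector of length at most $1$ is added to the step direction.
\end{lemma}

\begin{proof}
The linear terms cancel in pairs in $F$, which gives \eqref{gadF}. In \eqref{avg}, the factor $e^{\pm\Lambda[x]_i}$ cancels between numerator and denominator. The loss $\ell_i^\pm$ therefore contributes $\pm\Lambda M(s_i^\pm)e_i+N(s_i^\pm)\nabla s_i^\pm$ to $G$. This gives \eqref{gadG}.

The losses and the wall are convex, so the $F_Q$ are uniformly strongly convex. The step direction is
\[
d=\nabla R+2L\chi'(|x|^2)x+\sum_{i,\pm}\frac{e^{\ell^\pm_{i,w}}}{[y]_i^\pm}\nabla\ell^\pm_{i,w},
\]
where $[y]_i^\pm$ is the coordinate that tracks $e^{\ell_{i,w}^\pm}$. The last sum is bounded independently of $L$. For large $L$ we thus have $\langle x,d\rangle\ge3$ when $3/2\le|x|\le2$. Let $|d'-d|\le1$. On this annulus $\langle x,d'\rangle\ge1$, so $|x-\eta d'|\le|x|$ for small $\eta$. Small steps from $|x|\le3/2$ also stay in $\X$. Hence (H2) holds for large $K$.
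\end{proof}

\begin{theorem}\label{thm:dich}
Let $\nu$ be a law on $[0,1]$ with mean $\eps>0$.

\emph{(a)} Suppose that $\nu=\Be$. Then for every problem
\[
G=\nabla F_\theta,\qquad \|F_\theta-F\|_1\le C\eps .
\]
If the problem is convex, or $\mu$-strongly convex, then so is $F_\theta$.

\emph{(b)} Suppose that $\nu$ is not $\Be$ for any $\theta\ge0$. Let $V$ be a smooth vector field on $\R^n$, let $F_0$ be a smooth strongly convex function on $\R^n$, and let $\delta>0$. There is a strongly convex log-sum-exp problem on $\{|x|\le2\}$, with two data points, convex losses and $2n$ logarithmic terms, such that on the unit ball
\[
-G=V,\qquad\|F-F_0\|_2\le\delta .
\]
\end{theorem}

\begin{proof}
(a) The gradient of $F_\theta$ is \eqref{truegrad}, which equals $G$ by Lemma \ref{lem:sb}. Convexity and $\mu$-strong convexity pass from the $F_D$ to their mean.

For $\Be$ steps,
\begin{equation}\label{var}
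\E\beta^2=\frac2{(1+\theta)(2+\theta)}\le2\eps^2,\qquad \E\sum_jh_j^2=\frac{\E\beta^2}{1-\E(1-\beta)^2}=\eps .
\end{equation}
So the pair $(\tn Y(x),Y(x))$ has mean $(\tn g(x),g(x))$ and variance at most $C\eps$. Apply Taylor's formula at the mean to the maps $y\mapsto f(y)$ and $(J,y)\mapsto J\nabla f(y)$. The linear terms have mean zero and the second derivatives are bounded. This gives $\|F_\theta-F\|_1\le C\eps$.

(b) By Lemma \ref{lem:char} there are $p$ and $s_0$ with $M'(s_0)\ne0$. Let $M^{-1}$ be the local inverse of $M$ at $s_0$. Choose $\lambda$ so large that the functions
\[
\psi_i^\pm(x)=\lambda|x|^2\mp\tfrac12[V(x)+\nabla F_0(x)]_i
\]
have positive definite Hessians on $\X$. For $|\Lambda|$ large, with $\Lambda M'(s_0)>0$, set
\[
s_i^\pm=M^{-1}\big(M(s_0)+\psi_i^\pm/\Lambda\big),\qquad R=F_0-\sum_{i,\pm}\Psi(s_i^\pm)+c_0,
\]
where $c_0$ is a constant. By \eqref{gadG},
\[
G=\nabla F_0+\sum_i(\psi_i^+-\psi_i^-)e_i=-V\qquad\text{on }\X .
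\]

As $|\Lambda|\to\infty$, we have $\Lambda M'(s_0)(s_i^\pm-s_0)\to\psi_i^\pm$ in $\mathbf C^{(2)}(\X)$. Hence the $s_i^\pm$ are eventually convex, and they tend to the constant $s_0$ in $\mathbf C^{(2)}(\X)$. It follows that $R$ is eventually strongly convex. By \eqref{gadF}, $F\to F_0$ in $\mathbf C^{(2)}(\X)$ for a suitable $c_0$. Fix a large $|\Lambda|$ and add a wall.
\end{proof}

If exact equality is relaxed to approximation, one problem works for a whole range of constant steps.

\begin{proposition}\label{prop:range}
Let $I\subset(0,1)$ be compact, and let $V,F_0,\delta$ be as in Theorem \ref{thm:dich}\emph{(b)}. There is a single problem of the kind described there with the following property. For every $\eps\in I$ there is $c_\eps>0$ such that, for $\nu=\delta_\eps$, on the unit ball
\[
\|c_\eps G+V\|_1\le\delta,\qquad\|F-F_0\|_2\le\delta .
\]
\end{proposition}

\begin{proof}
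Take $p=1/2$. For a constant step, $h_0=\eps$ and $\sum_jh_j^2=\eps/(2-\eps)$. By \eqref{series},
\[
M'(0)=0,\qquad M''(0)=-\frac12\Big(\eps-\frac\eps{2-\eps}\Big)<0 .
\]
Since $M'''$ is uniformly bounded near $0$, there is a small $s_0>0$ for which $\kappa_\eps=-M'(s_0)$ has a positive lower bound on $I$.

Choose $a>0$ so large that $\|\nabla F_0\|_1\le a\kappa_\eps\delta/2$ on $\X$ for all $\eps\in I$. Then choose $\lambda$ so that the functions $\psi_i^\pm=\lambda|x|^2\pm\frac a2[V]_i$ are convex on $\X$. Set $s_i^\pm=s_0+\psi_i^\pm/\Lambda$ and $R=F_0+c_0$, and let $\Lambda\to+\infty$. By \eqref{gadF}, $F\to F_0$ in $\mathbf C^{(2)}(\X)$ for a suitable $c_0$. By \eqref{gadG},
\[
G\to\nabla F_0-a\kappa_\eps V\qquad\text{in }\mathbf C^{(1)}(\X),\text{ uniformly in }\eps\in I .
\]
Take $c_\eps=1/(a\kappa_\eps)$, fix a large $\Lambda$ and add a wall.
\end{proof}

In both constructions, the conclusions about $G$ hold on all of $\X$ before the wall is added.

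\section{Long-time behaviour of SCGD: Convergence criterion and error estimates.}\label{sec:long}

We now pass from the averaged equation to the iterates.

\begin{theorem}\label{thm:as}
Consider slow steps satisfying \eqref{RM}.

\emph{(a)} Let $\nu=\Be$. For every problem, almost surely $F_\theta(x_k)$ converges and $\nabla F_\theta(x_k)\to0$. If the problem is convex and $\X$ is bounded, then $x_k$ converges almost surely to a minimizer of $F_\theta$. This includes every strongly convex problem.

\emph{(b)} Let $\nu$ be any other law with positive mean. There is a strongly convex problem on a disc in $\R^2$ such that
\[
\PP(x_k\text{ converges})=0
\]
for every initial point in $\X\times\Y$ and every such sequence of slow steps. Given a compact set $I\subset(0,1)$, one problem has this property for all $\nu=\delta_\eps$ with $\eps\in I$.
\end{theorem}

\begin{proof}
(a) Write $G_k=G(x_k)=\nabla F_\theta(x_k)$. Taylor's formula gives
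\[
F_\theta(x_{k+1})=F_\theta(x_k)-\eta_k|G_k|^2-\eta_k\langle G_k,d_k-G_k\rangle+\mathcal O(\eta_k^2).
\]
By Lemma \ref{lem:dec}, the last two terms form an almost surely convergent series. Since $F_\theta$ is bounded, $\sum_k\eta_k|G_k|^2<\infty$ and $F_\theta(x_k)$ converges. Moreover $|G_{k+1}-G_k|\le C\eta_k$ and $\sum_k\eta_k=\infty$. So if $|G_k|\ge\delta$, then $\sum_{j\ge k}\eta_j|G_j|^2\ge\delta^3/C$. This can hold for only finitely many $k$, and hence $G_k\to0$.

Suppose that the problem is convex and $\X$ is bounded. For a minimizer $z$ of $F_\theta$,
\[
|x_{k+1}-z|^2=|x_k-z|^2-2\eta_k\langle x_k-z,G_k\rangle-2\eta_k\langle x_k-z,d_k-G_k\rangle+\mathcal O(\eta_k^2),
\]
and $\langle x_k-z,G_k\rangle\ge0$. By Lemma \ref{lem:dec}, $|x_k-z|$ converges almost surely. This holds simultaneously for a countable dense set of minimizers, and therefore for all minimizers. A cluster point of $(x_k)$ is a zero of $G$, so it is a minimizer. Taking it as $z$ proves convergence. Finally, $F$ is bounded by (H1), so strong convexity forces $\X$ to be bounded.

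(b) Let $V(x)=x+x^\perp$, where $x^\perp$ is $x$ rotated through a right angle. Take the problem constructed in Theorem \ref{thm:dich}(b), or in Proposition \ref{prop:range}, with $F_0=|x|^2/2$ and $\delta=1/8$. Append the component $[x]_1$ to $g_w$, and add to the outer function $v$ times the new coordinate, where $v=\pm1$ is a fair sign. This changes neither the $F_Q$ nor $G$, and it adds $v_ke_1$ to $d_k$. Condition (H2) persists by Lemma \ref{lem:gadget}. The rest of $\xi_k$ does not involve $v_k$, so
\begin{equation}\label{excite}
\E_k|\xi_k|^2\ge1 .
\end{equation}

For some $c>0$, the field $-cG$ is the sum of a field $\widetilde V$ with $\|\widetilde V-V\|_1\le1/8$ on $\X$ and a radial field vanishing on the unit ball. For $|x|\ge1/2$ this gives
\[
\langle x^\perp,-cG(x)\rangle\ge|x|^2-|x|/8>0,
\]
so $G$ has no zero there. For $x,x'$ in the unit ball it gives
\begin{equation}\label{repel}
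\langle x-x',-cG(x)+cG(x')\rangle\ge\tfrac12|x-x'|^2 .
\end{equation}
Thus $G$ has at most one zero $x^*$, and $|x^*|<1/2$.

By Lemma \ref{lem:dec}, the series $\sum_k\eta_kG(x_k)$ converges almost surely on the event that $x_k$ converges. Since $\sum_k\eta_k=\infty$, the limit must then be $x^*$. Extend $G$ to a bounded Lipschitz field on $\R^2$, and put $z_k=x_k-x^*-\eta_ku_k$. By \eqref{dec},
\[
z_{k+1}=z_k-\eta_kG(x^*+z_k)-\eta_k\xi_k+\mathcal O(\eta_k^2).
\]
By \eqref{excite} and \eqref{repel}, Lemma \ref{lem:repel} applies with $\delta=1/2$. Hence $\PP(x_k\to x^*)=0$.
\end{proof}

For the rates we need a descent inequality whose constants do not depend on $\theta$. In the rest of this section $\nu=\Be$. Put
\[
\Delta_k=F_\theta(x_k)-\inf F_\theta,\qquad r_k=y_k-g(x_k),\qquad\gamma_k=\eta_k/\eps .
\]
Let $\phi(x,y)=\langle G(x),u(x,y)\rangle$ and $\phi_k=\phi(x_k,y_k)$. For a constant $A$ define
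\[
\Theta_k=A\gamma_k^2\big(|r_k|^2+\eps\big),\qquad W_k=\Delta_k-\eta_k\phi_k+\Theta_k .
\]

\begin{lemma}\label{lem:lyap}
There are $A>0$ and $0<c\le1/(2K)$, depending only on $K,n,m$, with the following property. If $\eta_0\le c\eps$ and $0\le\eta_k-\eta_{k+1}\le\eta_k^2$ for all $k$, then
\begin{gather}
\tfrac12(\Delta_k+\Theta_k)\le W_k\le\tfrac32(\Delta_k+\Theta_k),\label{equiv}\\
\E_kW_{k+1}\le W_k-\frac{\eta_k}2|G_k|^2-\frac\eps2\Theta_k+C\eta_k^2 .\label{descent}
\end{gather}
\end{lemma}

\begin{proof}
Write $\eta=\eta_k$, $\gamma=\gamma_k\le1$ and $Z=|G_k|^2+|r_k|^2+\eps$. Note that $\eta^2/\eps=\gamma^2\eps$. By \eqref{var}, $\E|y-Y(x)|\le|y-g(x)|+C\sqrt\eps$. Lemma \ref{lem:poisson} then gives $\|\phi\|_2\le C/\eps$ and, at the point $(x_k,y_k)$,
\begin{equation}\label{point}
|\phi|\le\frac C\eps|G_k|\big(|r_k|^2+\eps\big)^{1/2},\qquad|\nabla_x\phi|\le\frac C\eps Z^{1/2},\qquad|b|\le CZ^{1/2}.
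\end{equation}

\emph{The corrected objective.} At $(x_k,y_k)$, the Poisson equation gives $\langle G_k,b\rangle=|G_k|^2+\phi_k-P\phi$. Thus $|P\phi|\le CZ/\eps$, and by Taylor's formula
\[
\E_k\Delta_{k+1}\le\Delta_k-\eta|G_k|^2-\eta\phi_k+\eta P\phi+C\eta^2 .
\]
Since $|y_{k+1}-y_k|\le C\beta_k$,
\[
\big|\phi_{k+1}-\phi(x_k,y_{k+1})+\eta\langle\nabla_x\phi(x_k,y_k),d_k\rangle\big|\le\frac{C\eta}\eps(\eta+\beta_k).
\]
Take conditional expectations, and use \eqref{point} and $\eta\le\eps\le Z$. This yields
\[
|\E_k\phi_{k+1}-P\phi|\le C\eta Z/\eps,\qquad\text{and hence}\qquad|\E_k\phi_{k+1}|\le CZ/\eps .
\]
Together with $0\le\eta_k-\eta_{k+1}\le\eta^2$, these estimates give
\begin{equation}\label{step1}
\E_k[\Delta_{k+1}-\eta_{k+1}\phi_{k+1}]\le\Delta_k-\eta\phi_k-\eta|G_k|^2+C_1\gamma^2\eps Z .
\end{equation}

\emph{The tracking error.} We have
\[
\big|\E_k(r_{k+1}-r_k)+\eps r_k\big|\le C\eta|b|+C\eta^2,\qquad\E_k|r_{k+1}-r_k|^2\le C(\E\beta^2+\eta^2)\le C\eps^2 .
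\]
Since $r_k$ is bounded, it follows that
\[
\E_k|r_{k+1}|^2\le(1-2\eps)|r_k|^2+C\eta|r_k|Z^{1/2}+C\eps^2\le(1-\eps)|r_k|^2+C_2\gamma^2\eps Z+C\eps^2 .
\]
As $\gamma_{k+1}\le\gamma$, this implies
\begin{equation}\label{step2}
\E_k\Theta_{k+1}\le(1-\eps)\Theta_k+AC_2\gamma^4\eps Z+CA\eta^2 .
\end{equation}

\emph{Choice of constants.} By \eqref{inv}, a gradient step of small fixed size stays in $\X$. It lowers $F_\theta$ by at least a constant times $|G_k|^2$, so $|G_k|^2\le C\Delta_k$. By \eqref{point}, therefore,
\[
|\eta\phi_k|\le C_3(\Delta_k\Theta_k/A)^{1/2}.
\]
The constants $C_1,C_2,C_3$ do not depend on $A$ or $c$. Take $A=\max\{C_3^2,4C_1\}$, which gives \eqref{equiv}. Then take $c$ so small that $AC_2c^2\le C_1$ and $4C_1c\le1$. The terms containing $Z$ in \eqref{step1} and \eqref{step2} add up to at most
\[
2C_1\gamma^2\eps Z=2C_1\gamma\eta|G_k|^2+\frac{2C_1}A\eps\Theta_k\le\frac\eta2|G_k|^2+\frac\eps2\Theta_k .
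\]
Adding \eqref{step1} and \eqref{step2} proves \eqref{descent}.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $\nu=\Be$ and $\eps=1/(1+\theta)$, and let $c$ be as in Lemma \ref{lem:lyap}. The following bounds hold for all $k\ge1$, with $C$ depending only on $K,n,m$.

\emph{(a)} For every problem, the constant slow step $\eta=c\min\{\eps,k^{-1/2}\}$ gives
\[
\frac1k\sum_{j<k}\E|\nabla F_\theta(x_j)|^2\le C\Big(\frac1{\sqrt k}+\frac1{\eps k}\Big).
\]
The same bound holds for $\nabla F$ with an additional term $C\eps^2$.

\emph{(b)} For a $\mu$-strongly convex problem with $0<\mu\le1$, the slow steps $\eta_j=3/(\mu(j+k_0))$ with $k_0=3/(c\mu\eps)$ give
\[
\E F_\theta(x_k)-\min F_\theta\le\frac C{\mu^2}\Big(\frac1k+\frac1{\eps^2k^2}\Big).
\]
\end{theorem}

\begin{proof}
Both choices of steps satisfy the hypotheses of Lemma \ref{lem:lyap}. By \eqref{equiv}, $W_j\ge0$ and $W_0\le C$.

(a) Summing \eqref{descent} bounds the left side by $C/(\eta k)+C\eta$. The statement about $\nabla F$ follows from Theorem \ref{thm:dich}(a).

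(b) Strong convexity of $F_\theta$ gives $|G_j|^2\ge2\mu\Delta_j$. Also $\eps/2\ge\mu\eta_j$. With $l=j+k_0$, inequalities \eqref{equiv} and \eqref{descent} yield
\[
\E W_{j+1}\le\Big(1-\frac2l\Big)\E W_j+\frac C{\mu^2l^2}.
\]
Hence $l(l-1)\E W_{j+1}\le(l-1)(l-2)\E W_j+C/\mu^2$. Summing over $j<k$ and using $k_0\ge2$, we get $k^2\E W_k\le Ck_0^2+Ck/\mu^2$. Finally $\Delta_k\le2W_k$.
\end{proof}

\section{Remarks and generalizations.}\label{sec:rem}

(a) The gradient structure requires that the same sample be used in both lines of \eqref{alg}, and that $y$ be updated first. If the second line uses $y_k$, or an independent sample for the Jacobian, then $G$ becomes $\tn g(x)\,\E\nabla f(Y(x))$. Lemma \ref{lem:gadget} still holds, with numerator and denominator in \eqref{MN} made independent. Jensen's inequality then gives $M(s)>M(0)$ for $s\ne0$. So the conclusion of Theorem \ref{thm:dich}(b) holds for these variants for \emph{every} $\nu$.

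(b) Formulas \eqref{weights} and \eqref{avg} also make sense for a stationary sequence of inner steps, read backwards in time. Suppose that the steps lie in $[a,1)$ for some $a>0$. An example is a periodic schedule in $(0,1)$ with a uniform random phase. Identity \eqref{sb} says that $h_0$ has the law $\E\sum_jh_j\delta_{h_j}$. Here this is false, because the latter measure charges $(0,a)$. The derivation of \eqref{sb} did not use independence of the steps, so the averaged field is again universal.

Independence is needed, however, for the uniqueness of $\Be$. The repeated cycle $1,\frac12,\dots,\frac1B$ erases the memory every $B$ steps and gives equal weights to the retained samples. By symmetry, \eqref{avg} and \eqref{truegrad} agree for this schedule.

(c) The dependence of the examples on $\nu$, or on $I$, cannot be removed. Fix a problem and take a constant step $\eps$. Then $Y$ and $\tn Y$ are within $C\sqrt\eps$ of $g$ and $\tn g$ in $L^2$. Differentiating \eqref{avg} gives $\|G-\nabla F\|_1\le C\sqrt\eps$. Thus the averaged flow of a given strongly convex problem is contracting once $\eps$ is small enough, in agreement with \cite{HL}. Our examples have large $K$. They show that no threshold for $\eps$ can be stated in terms of the conditioning of $F$ alone. With $\Be$ steps no threshold is needed.

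(d) In some estimation problems the passage to $F_\theta$ causes no bias. Suppose that an observation $\omega$ has density $Z^{-1}e^{\ell_w(x^*)}$ with respect to $\mathcal D(dw)$, where the $\ell_w$ are uniformly bounded and $x^*$ is unknown. Let $v=(\omega,\beta')$ with an independent $\beta'\sim\Be$, and take
\[
g_w(x)=\big(x,e^{\ell_w(x)}\big),\qquad f_v(z,y)=\log\big(\beta'e^{\ell_\omega(z)}+(1-\beta')y\big)-\ell_\omega(z).
\]
Lemma \ref{lem:sb} gives
\[
F_\theta(x)=\frac1Z\,\E\int e^{\ell_w(x^*)}\Big(\log\int e^{\ell_{w'}(x)}D(dw')-\ell_w(x)\Big)D(dw).
\]
For each $D$ the integral is a positive multiple of a cross-entropy between two tiltings of $D$, so it is minimal at $x=x^*$. Hence $x^*$ minimizes $F_\theta$ for every $\theta$. This is a Dirichlet analogue of the consistency of ranking-based contrastive estimation \cite{MC}.

\appendix
\section{Two technical lemmas.}

The first lemma is the size-biased sampling identity for the Dirichlet process \cite{McC,Set,Pit}. We include a direct proof.

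\begin{lemma}\label{lem:sb}
If $\nu=\Be$, then for every bounded measurable $\varphi$,
\[
\E\sum_{j\ge0}h_j\,\varphi(w_j,D)=\E\,\varphi(w_0,D).
\]
\end{lemma}

\begin{proof}
For $\theta=0$ we have $h_0=1$, and the identity is trivial. Let $\theta>0$. Since $\beta_i=h_i/\tau_i$ and $\tau_i=1-h_0-\dots-h_{i-1}$, the vector $(h_0,\dots,h_j)$ has density
\[
\pi_j(h_0,\dots,h_j)=\theta^{j+1}\tau_{j+1}^{\theta-1}\prod_{i=1}^j\tau_i^{-1}
\]
on the open simplex.

Write $D=\sum_{i\le j}h_i\delta_{w_i}+\tau_{j+1}D'$, where $D'$ is independent of the first $j+1$ pairs $(h_i,w_i)$. A permutation of these pairs preserves $D$ and $\tau_{j+1}$. Changing variables so that the last pair comes first, we get
\[
\E[h_j\varphi(w_j,D)]=\E[\rho_j\,\varphi(w_0,D)],\qquad\rho_j=h_0\,\frac{\pi_j(h_1,\dots,h_j,h_0)}{\pi_j(h_0,h_1,\dots,h_j)} .
\]
Put $\sigma_0=1$, $\sigma_i=1-h_1-\dots-h_i$ and $q_i=h_0/\sigma_i\in[h_0,1]$. Then
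\[
\rho_j=h_0\prod_{i=1}^j\frac{\sigma_{i-1}-h_0}{\sigma_i}=q_j\prod_{i<j}(1-q_i).
\]
Since $q_i\ge h_0>0$ almost surely, $\sum_j\rho_j=1$. Summing over $j$ proves the lemma.
\end{proof}

The second lemma is a version of Pemantle's nonconvergence theorem \cite{Pem} with a remainder term. The proof follows his two-step argument.

\begin{lemma}\label{lem:repel}
Let $\eta_k>0$ satisfy $\sum_k\eta_k^2<\infty$ and $0\le\eta_k-\eta_{k+1}=\mathcal O(\eta_k^2)$. Let $(z_k)$ be adapted, with
\[
z_{k+1}=z_k+\eta_k(\alpha_k+\xi_k)+\eta_k^2\rho_k ,
\]
where $\alpha_k,\xi_k,\rho_k$ are uniformly bounded, $\alpha_k$ is $\mathcal F_k$-measurable and $\xi_k$ is $\mathcal F_{k+1}$-measurable. Assume that $\E_k\xi_k=0$ and $\E_k|\xi_k|^2\ge1$. Assume also that, for some $\delta>0$, we have $\langle z_k,\alpha_k\rangle\ge0$ whenever $|z_k|\le\delta$. Then $\PP(z_k\to0)=0$.
\end{lemma}

\begin{proof}
Here constants depend on the bounds in the statement. Fix a large $k$ and put $\sigma^2=\sum_{j\ge k}\eta_j^2$. Then $\eta_k=\sum_{j\ge k}(\eta_j-\eta_{j+1})\le C\sigma^2$. Let $J$ be the first index $j\ge k$ with $|z_j|\ge\sigma/4$.

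We first show that $\PP_k(J<\infty)\ge1/2$. We may assume $J>k$. For $k\le j<J$,
\[
\E_j|z_{j+1}|^2\ge|z_j|^2+\eta_j^2\big(1-C|z_j|-C\eta_j\big)\ge|z_j|^2+\eta_j^2/2 .
\]
Also $|z_{J\wedge l}|\le\sigma/4+C\eta_k\le\sigma/2$ for all $l\ge k$. Summing up to $J\wedge l$ and letting $l\to\infty$ gives $\frac12\sigma^2\,\PP_k(J=\infty)\le\sigma^2/4$, as required.

Next let $\zeta_j=z_j/|z_j|$, with $\zeta_j=0$ if $z_j=0$. When $|z_j|\le\delta$,
\[
|z_{j+1}|\ge\langle\zeta_j,z_{j+1}\rangle\ge|z_j|+\eta_j\langle\zeta_j,\xi_j\rangle-C\eta_j^2 .
\]
On $\{J<\infty\}$, condition on $\mathcal F_J$. The martingale $H_l=\sum_{J\le j<l}\eta_j\langle\zeta_j,\xi_j\rangle$ has variance at most $s^2=C\sigma^2$. Let $a=\sigma/8$. Doob's inequality for the submartingale $(s^2/a-H_l)^2$ shows that $H$ ever falls below $-a$ with probability at most $s^2/(s^2+a^2)$. This bound is less than $1$ and does not depend on $k$. If $H$ stays at or above $-a$, and $|z_j|\le\delta$ for all $j\ge k$, then $|z_l|\ge\sigma/8-C\sigma^2>0$ for all $l\ge J$.

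Let $E_k$ be the event that $z_j\to0$ and $\sup_{j\ge k}|z_j|\le\delta$. We have shown that there is $c>0$ with $\PP_k(E_k)\le1-c$ for all large $k$. The events $E_k$ increase with $k$. So for each fixed $k$ we have $\PP_l(E_k)\le1-c$ for all large $l$, and L\'evy's zero--one law gives $\PP(E_k)=0$. The union of the $E_k$ is the event $\{z_j\to0\}$.
\end{proof}

\end{document}
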